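# The size of linear reformulations of Constant Depth Decision Rules: the exact exponent for regular polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigues, Juditsky and Nemirovski showed that the feasible poly-affine decision rules of depth $\mu$ in an $N$-stage linear problem can be described by a linear system of size $O(1)(m+n)N^2d^\mu$. Here $m$ and $n$ bound the numbers of constraints and decisions per stage, and $d$ is the number of vertices of the uncertainty polytope. We determine how far this bound can be improved when the polytope is a regular $d$-gon. For all $\mu\ge2$ and $\delta>0$ we construct an exact reformulation of size $C_\delta(m+n)N^2d^{\mu-1+\delta}$. Conversely, for fixed $\mu\geq3$, large $d$ and $N\ge d^\delta$, every polyhedral representation of $m$ nonnegativity constraints per stage has at least $mN^2d^{\mu-1-\delta}$ inequalities.

For fixed $\mu\ge4$ and sufficiently long horizons, we also prove lower bounds for polytopes inscribed in an ellipsoid and for polyhedral approximations under ellipsoidal uncertainty.

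## 1 Introduction

Multistage problems under uncertainty are often made tractable by restricting decisions to a parametric family, such as affine rules [2]. The Constant Depth Decision Rules (CDDRs) of Guigues, Juditsky and Nemirovski [1] form a richer family. Under polytopic uncertainty, such a rule is a sum of terms, each depending on $\mu$ consecutive disturbances and affine in each of them. In [1], its feasibility is expressed by Dynamic Programming over all $d^\mu$ tuples of vertices.

In low dimension this enumeration looks wasteful. With planar disturbances, a policy has only $O(nN^23^\mu)$ coefficients, whatever $d$ is. Moreover, a regular $d$-gon is a projection of a polytope with $O(\log d)$ facets [3], so for $\mu=1$ the factor $d$ can be replaced with $\log d$. One might expect similar savings at every fixed depth.

In this paper, we show that for regular polygons exactly one power of $d$ can be saved when $\mu\ge3$ and the horizon is at least a small power of $d$. Our results are as follows.

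- For regular $d$-gons and $\mu\ge2$, the factor $d^\mu$ can be replaced with $d^{\mu-1+o(1)}$ (Theorem 2.1).
- For fixed $\mu\ge3$, large $d$ and $N\geq d^\delta$, it cannot be brought below $d^{\mu-1-\delta}$ (Theorem 3.1).
- For a ball in $\mathbf R^\nu$, $\nu\ge2$, fixed $\mu\ge4$, small $\epsilon$ and $N\ge\epsilon^{-\delta}$, safe polyhedral approximations tight within the factor $1+\epsilon$ need $mN^2\epsilon^{-(\nu-1)(\mu-3)/2+\delta}$ inequalities (Theorem 3.3). For $\mu=1$, the dependence on $\epsilon$ is logarithmic [3].
- For every $d$-vertex polytope inscribed in an ellipsoid, fixed $\mu\ge4$ and $N\ge\mu^3d^2$, exact representations need $mN^2d^{\mu-4-o(1)}$ inequalities (Theorem 3.4).

Lower bounds for polyhedral representations go back to Yannakakis [4]; see [5, 6] for exponential bounds and for approximations. The closest results on formulations of Dynamic Programming type are [7, 8]. They give bounds exponential in the treewidth for certain 0/1 sets, and do not address the dependence on $d$ in fixed dimension and at fixed depth. Kwan, Sauermann and Zhao [9] represent every inscribed $d$-gon with $24\sqrt d$ inequalities. They also construct polytopes of slowly growing dimension for which vertex enumeration is nearly optimal. We know of no earlier improvement of the exponent in [1] for polygons with $\mu\ge2$, and of no comparable lower bound for planar disturbances.

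Several ingredients are borrowed. The upper bound combines the four-point (Monge) inequality used in matrix searching [10] with the idea of letting distant blocks of a slack matrix share nonnegative factors, as in [9], which builds on [11]. The lower bounds use the unique disjointness function [5, 6], Razborov's corruption method [12] in its hyperplane separation form [13], and the propagation of data along a face, as in [7].

Section 2 constructs the smaller reformulation. Section 3 contains the lower bounds. Section 4 applies them to hydro-thermal planning and discusses their scope.

## 2 A smaller reformulation under polygonal uncertainty

### 2.1 The problem

Disturbances $\zeta_1,\dots,\zeta_N$ range over a convex compact set $\Delta$, and $\zeta^t=(\zeta_1,\dots,\zeta_t)$. Following [1], a function of $\zeta^t$ is *poly-affine with memory $\mu$* if it is a sum of terms, each depending on at most $\mu$ consecutive disturbances and affine in each of them. Minimizing over one argument at a time shows that a scalar function of this kind attains its minimum on a trajectory of extreme points.

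Consider the constraints

$$\sum_{\tau=1}^tA^{t\tau}x_\tau(\zeta^\tau)\le b_t(\zeta^t)\qquad\forall\,\zeta^N\in\Delta^N,\ t\le N.\tag{1}$$

The decisions $x_t$ and right-hand sides $b_t$ are poly-affine with memory $\mu$, and have dimensions at most $n$ and $m$. Let $v$ be the vector of coefficients of the decisions. A *polyhedral representation* of a set of vectors $v$ is a system of linear equations and inequalities, in $v$ and additional variables, whose solution set projects onto that set.

Let $\Pi_d\subset\mathbf R^2=\mathbf C$ be the convex hull of the $d$-th roots of unity, $d\geq3$.

**Theorem 2.1.** *For every $\delta>0$ there is $C_\delta$ such that, for $\Delta=\Pi_d$ and all $\mu\ge2$, the solution set of (1) has a polyhedral representation with at most $C_\delta(m+n)N^2d^{\mu-1+\delta}$ variables and constraints.*

### 2.2 Processing the problem

We say that a set of functions *admits $\rho$ generators* if there are $\rho$ nonnegative functions on the same domain such that every member of the set is a nonnegative combination of them. The generators need not belong to the set.

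**1. Reduction to two disturbances.** A scalar constraint in (1) says that $\sum_{\tau\le t}g_\tau(\xi_{\tau-\mu+1:\tau})\ge0$ for all sequences $\xi$ of vertices, where $g_\tau$ depends affinely on $v$. Arguments with nonpositive indices are dummy. As in [1], this holds if and only if there are functions $z_\tau$ of $\mu-1$ vertices with $z_1\ge0$, $z_{t+1}=0$ and

$$g_\tau(\xi_{\tau-\mu+1:\tau})+z_{\tau+1}(\xi_{\tau-\mu+2:\tau})-z_\tau(\xi_{\tau-\mu+1:\tau-1})\ge0.\tag{2}$$

Sufficiency follows by summation, and necessity by taking for $z_\tau$ the minimal cost-to-go.

Put $\omega=2\pi/d$, $e_1(\theta)=\sin\theta$ and $e_2(\theta)=1-\cos\theta$. Fix the $\mu-2$ middle vertices in (2). As a function of the indices $i,j$ of the first and last vertices, the left-hand side has the form

$$s(i,j)=f(i)+g(j)+\sum_{p,q=1}^2c_{pq}\,e_p(\omega i)\,e_q(\omega j).\tag{3}$$

We shall prove that the nonnegative functions (3) on the $d\times d$ grid admit $C_\delta d^{1+\delta}$ generators.

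This implies the theorem. Indeed, for each of the $O(mN^2d^{\mu-2})$ functions just described, we require that it be a nonnegative combination of the generators. The total number of variables and inequalities is then as claimed. After redundant equations are deleted, so is the number of equations.

**2. Boxes.** Let $\ell$ be a large perfect square and $b=2^\ell$. For a power $w$ of $b$ with $w\omega\le1$, let $\rho(w)$ be the least number of generators for the nonnegative functions (3) on $\{0,\dots,w-1\}^2$.

Take such a function $s$, with $w\ge b$, and fix its representation (3). Split the grid into boxes of side $w/b$, indexed by $B=(B_1,B_2)\in\{0,\dots,b-1\}^2$, and put $h=\omega w/b$.

The span of $1,e_1,e_2$ is invariant under shifts. Hence $s$ keeps the form (3), on the whole grid, in angular coordinates $(\theta,\phi)$ measured from the lower left corner of $B$. Denote the resulting coefficients by $c^B_{pq}$ and set

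$$\sigma_B=\min_Bs,\qquad\kappa_B=\sum_{p,q}|c^B_{pq}|\,h^{p+q},\qquad\Omega=\sqrt\ell\,(\ell+1)^{500\sqrt\ell}.$$

Call $B$ *hard* if $\sigma_B<6\Omega\kappa_B$.

**Proposition 2.2.** *There is a family of $L\le b\,2^{O(\sqrt\ell\log\ell)}$ sets of boxes, called classes and independent of $s$, such that:*

*(i) every box belongs to at most $\Omega$ classes;*

*(ii) every hard box $B$ belongs to a class whose other members $B'$ all satisfy $\sigma_{B'}\ge6\Omega\kappa_B$.*

**Proof.** Let $\alpha_0$ be the least integer with $4^{\alpha_0}\ge2^{17}\Omega$. For an integer $0\le\lambda<\sqrt\ell$ and a set $A\subset\{0,\dots,\ell-1\}$ with $|A|\le500\sqrt\ell$, partition the boxes according to the values of

$$B_2-2^\lambda B_1,\qquad B_1\bmod2^{\alpha_0},\qquad\lfloor B_1/2^\alpha\rfloor\bmod4\quad(\alpha\in A).\tag{4}$$

The classes are the parts of these partitions. There are at most $\Omega$ partitions, each with at most $2^{\sqrt\ell}b\cdot2^{\alpha_0}4^{500\sqrt\ell}$ parts. This gives (i) and the bound on $L$.

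Fix a hard box $B$ and put $\tau=6\Omega\kappa_B>0$. For $\eta=\pm1$ and integers $\alpha_0\le\alpha,\beta<\ell$, let the *cell* $(\eta,\alpha,\beta)$ consist of the boxes $B+(u,u')$ of the grid with

$$2^\alpha\le\eta u<2^{\alpha+1},\qquad2^\beta\le\eta u'<2^{\beta+1}.$$

Call a cell *low* if it contains a point where $s<\tau$. We claim that at most $500\ell$ cells are low.

Put $W_{pq}=|c^B_{pq}|(2^\alpha h)^p(2^\beta h)^q$. Call the cell *tied* unless the largest $W_{pq}$ is at least $2^{17}$ times each of the other three. In a tied cell, for one of the six pairs $(p,q)\ne(p',q')$, the integer $(p-p')\alpha+(q-q')\beta$ lies in a fixed open interval of length 34. So there are at most $2\cdot6\cdot34\,\ell=408\ell$ tied cells.

Consider a cell $(\eta,\alpha,\beta)$ which is not tied. Say that an angle $\theta$ has *scale* $\alpha$ if $2^{\alpha-1}\le\eta\theta/h\le2^{\alpha+1}$. The coordinates of the points of the cell have scales $\alpha$ and $\beta$.

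Let $\theta,\theta'$ be grid coordinates, with $\theta$ of scale $\alpha$ and $\theta'$ of some scale at most $\alpha-3$. Then $|\theta'|\le|\theta|/2$ and $|\theta|\le1$. Thus $\eta^p(e_p(\theta)-e_p(\theta'))$ lies between $|\theta|^p/8$ and $|\theta|^p$, and so

$$2^{-5}(2^\alpha h)^p\le\eta^p\big(e_p(\theta)-e_p(\theta')\big)\le4(2^\alpha h)^p.$$

Take $\phi,\phi'$ in the same way for $\beta$, and consider

$$\begin{aligned}\Gamma&=s(\theta,\phi)+s(\theta',\phi')-s(\theta,\phi')-s(\theta',\phi)\\&=\sum_{p,q}c^B_{pq}\big(e_p(\theta)-e_p(\theta')\big)\big(e_q(\phi)-e_q(\phi')\big).\end{aligned}$$

The term with index $(p,q)$ has the sign of $\eta^{p+q}c^B_{pq}$ and magnitude between $2^{-10}W_{pq}$ and $2^4W_{pq}$. Since the cell is not tied, the sign of $\Gamma$ depends only on the cell, and

$$|\Gamma|\ge2^{-11}\max W_{pq}\ge2^{-13}4^{\alpha_0}\kappa_B>2\tau.\tag{5}$$

Suppose that this cell is low, and that so are three cells

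$$(\eta,\alpha-a_1,\beta),\qquad(\eta,\alpha,\beta-a_2),\qquad(\eta,\alpha-a_3,\beta-a_3),\qquad a_1,a_2,a_3\ge3.$$

Choose points $(\theta,\phi)$ in our cell and $(\theta',\phi')$ in the third cell at which $s<\tau$. As $s\ge0$, we get $\Gamma<2\tau$, so by (5) the sign is negative. Choose instead $(\theta',\phi)$ in the first cell and $(\theta,\phi')$ in the second at which $s<\tau$. Now $\Gamma>-2\tau$, so the sign is positive. This is a contradiction.

Hence a low cell which is not tied is among the first three low cells of its row, column or diagonal in the $(\alpha,\beta)$ array. Counting both signs $\eta$, there are at most $24\ell$ such cells. The claim follows.

By averaging, for some $0\le\lambda<\sqrt\ell$ at most $500\sqrt\ell$ low cells satisfy $\beta-\alpha=\lambda$. Let $A$ be the set of their indices $\alpha$, and take the class of $B$ in the partition (4).

Any other member is $B'=B+(u,2^\lambda u)$, where $u$ is a nonzero multiple of $2^{\alpha_0}$. It lies in the cell $(\operatorname{sign}u,\alpha,\alpha+\lambda)$ with $\alpha=\lfloor\log_2|u|\rfloor$. The integers $\lfloor B'_1/2^\alpha\rfloor$ and $\lfloor B_1/2^\alpha\rfloor$ differ by 1 or 2, so $\alpha\notin A$. Thus this cell is not low, and $\sigma_{B'}\ge\tau$. $\square$

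**3. Sharing generators between boxes.** On a box we have $0\le e_p\le h^p$ in its own coordinates. Its *local generators*, extended by zero outside the box, are the indicators of its rows and columns and the eight functions $h^{p+q}\pm e_p(\theta)e_q(\phi)$. We use the following fact.

(∗) *If a function (3) on a box satisfies $\min s\ge2\kappa$, where $\kappa=\sum|c_{pq}|h^{p+q}$, then it is a nonnegative combination of local generators.*

Indeed, $\kappa+\sum c_{pq}e_p(\theta)e_q(\phi)$ is such a combination and is at most $2\kappa$. What remains is a nonnegative function $f(i)+g(j)$, in which both summands can be taken nonnegative.

For a hard box $B$, subtract from $s|_B$ first $\sigma_B$, then the row minima, and then the column minima. The result $s_B$ is a nonnegative function (3) with coefficients $c^B_{pq}$ and a zero in every row and column. If $s_B(i,j')=s_B(i',j)=0$, the four-point identity above gives $s_B(i,j)+s_B(i',j')\le\kappa_B$. Therefore $0\le s_B\le\kappa_B$.

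Assign to each hard $B$ a class as in Proposition 2.2(ii). Two hard boxes cannot receive the same class, since the one with the smaller $\kappa$ would not be hard. Let $\hat s_B$ equal a translate of $s_B$ on every box of this class, and zero elsewhere. Write

$$s=\sum_{B\text{ hard}}\hat s_B+\tilde s.$$

Consider any box $B'$. It receives translates from at most $\Omega$ other boxes $B$, each with $\kappa_B\le\sigma_{B'}/(6\Omega)$. Hence $\tilde s\ge5\sigma_{B'}/6$ on $B'$.

These translates contribute at most $\sigma_{B'}/6$ to the quantity $\kappa$ of $\tilde s|_{B'}$. The coefficients $c^{B'}_{pq}$ cancel if $B'$ is hard, and contribute at most $\sigma_{B'}/6$ otherwise. Thus (∗) applies to $\tilde s$ on every box.

The functions $\hat s_B$ need $\rho(w/b)$ generators per class, each obtained by repeating a generator for a box throughout the class. We conclude that

$$\rho(w)\le L\rho(w/b)+b^2(2w/b+8)\le L\rho(w/b)+10bw.$$

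**4. Solving the recursion.** Choose $\ell=\ell(\delta)$ so that $L\le b^{1+\delta}/2$. Since $\rho(1)=1$, induction gives $\rho(w)\le20b\,w^{1+\delta}$.

We may assume $d\ge7$. Let $w$ be the largest power of $b$ not exceeding $d/7$. Split the vertices into at most $8b$ arcs of at most $w$ consecutive points. On each product of two arcs, use the restrictions of the generators of a $w\times w$ square of the periodic grid containing it. This gives at most $(8b)^2\rho(w)\le C_\delta d^{1+\delta}$ generators and proves Theorem 2.1. $\square$

## 3 Lower bounds at fixed depth

### 3.1 The problem

It suffices to consider the simplest instance of (1). Let $\mathcal K(\Delta)$ be the set of coefficient vectors of poly-affine rules with memory $\mu$ such that

$$x_t(\zeta^t)\ge0\in\mathbf R^m\qquad\forall\,\zeta^N\in\Delta^N,\ t\le N.$$

For $\Delta\subset\Delta'$, let $S(\Delta,\Delta')$ be the least number of inequalities in a polyhedral representation of a set $\mathcal K$ with

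$$\mathcal K(\Delta')\subset\mathcal K\subset\mathcal K(\Delta).$$

Such a set contains only feasible rules, and contains every rule that remains feasible for the larger uncertainty set. Variables and equations are not counted. Put $S(\Delta)=S(\Delta,\Delta)$.

**Theorem 3.1.** *Let $\mu\ge3$ and $\delta>0$. For all $d\ge d_0(\mu,\delta)$, $m\geq1$ and $N\ge d^\delta$,*

$$S(\Pi_d)\ge mN^2d^{\mu-1-\delta}.$$

The proof treats $\mu-1$ consecutive disturbances as registers. Poly-affine penalties force them to execute a short program, which evaluates a unique disjointness function of their initial contents.

### 3.2 Processing the problem

**1. Tests.** Let $Y$ be a finite set of words of length $r\ge2$ with positive integer letters, $|Y|\ge2$. Let $0$ denote the word of $r$ zeros. Put

$$k=\lceil3r\ln|Y|\rceil\ge5,\qquad\gamma=1/(20k).$$

Let $U=(U_1,\dots,U_r)$ be a tuple of sets of letters occurring in $Y$. Let $u_i$ be the indicator of $U_i$, except that $u_1(0)=1$. Define

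$$H_U(y)=\sum_iu_i(y_i),\qquad F_U(y)=(H_U(y)-1)^2.$$

A *$T$-stage test* for $(\Delta,\Delta')$ consists of trajectories $\zeta[y]\in\Delta^T$, $y\in Y\cup\{0\}$, and of functions $g_U$, poly-affine with memory $\mu$ and nonnegative on $(\Delta')^T$, such that

$$|g_U(\zeta[y])-F_U(y)|\le\gamma\qquad\text{for all }U,y.$$

Sizes of representations are not additive over Cartesian products in general [14], so the factor $mN^2$ in the next statement needs an argument.

**Proposition 3.2.** *If a $T$-stage test exists and $N\ge2T$, then*

$$S(\Delta,\Delta')\ge\frac{mN^2|Y|}{256\,T\,(rk)^{r+1}}.$$

**Proof.** For each component of each $x_t$, select $\lfloor t/T\rfloor$ disjoint blocks of $T$ consecutive stages in $\{1,\dots,t\}$. This gives $J\ge mN^2/(8T)$ blocks in all. Let $v^{j,U}\in\mathcal K(\Delta')$ be the policy whose only nonzero component is $g_U$, applied to block $j$.

Given $\mathbf y=(y^1,\dots,y^J)\in(Y\cup\{0\})^J$, evaluate each component of a policy on a trajectory which equals $\zeta[y^j]$ on each of its blocks $j$, and add the results. This linear form is nonnegative on $\mathcal K(\Delta)$. Its value at $v^{j,U}$ is

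$$M_{(j,U),\mathbf y}=g_U(\zeta[y^j])\in[0,r^2].$$

Take a representation with $S$ inequalities. Here $S\ge1$, since $\mathcal K$ is not an affine space. By Farkas' lemma, each of our forms is a nonnegative combination of the $S$ slacks and the constant 1. Hence $M$ is a sum of at most $2S$ nonnegative matrices of rank one.

Draw $U$ by putting each letter in each $U_i$ independently with probability $1/r$. Independently, let each $y^j$ be $0$ with probability $1/2$ and otherwise uniform on $Y$. Let $w(U,y)$ equal $1$ if $H_U(y)=0$, $-k$ if $H_U(y)=1$, and $0$ otherwise. Define the linear functional

$$W(M)=\sum_j\mathbf E\big[w(U,y^j)M_{(j,U),\mathbf y}\big].$$

Since $(1-1/r)^r\ge1/4$,

$$W(M)\ge J\big[(1-\gamma)/8-k\gamma\big]\ge J/16.\tag{6}$$

We next show that, for every $Z\subset Y$,

$$\mathbf E_U\Big[\sum_{y\in Z}w(U,y)\Big]_+\le r!\,k^r.\tag{7}$$

View words as $r$-element sets $\{(i,y_i)\}$. By the sunflower lemma [15], any family of more than $r!(k-1)^r$ such sets contains $k$ sets whose pairwise intersections all equal a common kernel. Remove such sunflowers from $Z$ until at most $r!(k-1)^r$ words remain.

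The sum of $w$ over a sunflower is at most $k$. It is positive only if $U$ misses the kernel and hits no petal exactly once. The petals are disjoint and nonempty, and each is hit exactly once with probability at least $1/(3r)$. So the sum is positive with probability at most $e^{-k/(3r)}\le1/|Y|$. There are at most $|Y|/k$ sunflowers, so together they contribute at most 1. This proves (7).

Now consider a rectangle in the matrix, with column set $\mathcal C$ of probability $\sigma>0$. The value of $W$ at its indicator is at most $\sum_jV_j$, where

$$V_j=\mathbf E_U\big[\mathbf E_{\mathbf y}\mathbf 1_{\mathcal C}(\mathbf y)w(U,y^j)\big]_+\le\min\Big\{\sigma,\frac{r!\,k^r}{2|Y|}\Big\}.$$

The second bound follows from (7) by conditioning on the words other than $y^j$.

Let $J'$ be the number of indices with $V_j>0$. For each of them choose $U^j$ with $\mathbf E[w(U^j,y^j)\mid\mathcal C]>0$. Let $X$ be the sum of these $J'$ independent variables $w(U^j,y^j)$. Each is at most 1 and equals $-k$ with probability at least $1/2$. Jensen's inequality on $\mathcal C$ gives

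$$\sigma\le\mathbf Ee^{X/4}\le\Big(\frac{e^{1/4}+e^{-k/4}}2\Big)^{J'}\le e^{-J'/5}.$$

Thus $J'\le5\ln(1/\sigma)$. If $\sigma\ge|Y|^{-2}$, then $\sum_jV_j\le5r!\,k^r\ln|Y|/|Y|$. Otherwise $\sum_jV_j\le5\sigma\ln(1/\sigma)\le5\sqrt\sigma\le5/|Y|$. In both cases $\sum_jV_j\le r!\,k^{r+1}/|Y|$.

A nonnegative rank one matrix with entries at most $r^2$ is $r^2$ times an average of indicators of rectangles. Since $r^2r!\le r^{r+1}$, we get $W(M)\le2S(rk)^{r+1}/|Y|$. Comparison with (6) completes the proof. $\square$

**2. Encoding words by angles.** Fix integers $P\ge1$ and $s\ge5$. From now on, implied constants may depend on $P,s,\mu$ and the dimension of $\Delta$. Let $Q$ be a large multiple of $s!$. The numbers $q_i=1+iQ$, $1\le i\le s$, are odd and pairwise coprime, and $D=\prod_iq_i$ is of order $Q^s$.

To $\mathbf n\in\mathbf Z^P$ associate the word $y(\mathbf n)=(n_\lambda\bmod q_i)_{\lambda\le P,\,i\le s}$, of length $r=Ps$. Let $Y$ consist of the words $y(\mathbf n)$ with $1\le n_\lambda\le D/Q^4$ for all $\lambda$ and with no zero letter. By the Chinese remainder theorem,

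$$|Y|\ge\big(\lfloor D/Q^4\rfloor(1-s/Q)\big)^P\ge cQ^{(s-4)P}$$

for some $c>0$. Also $1/\gamma=O(\log Q)$.

A real function on the residues modulo $q_i$ is interpolated, at the angles $2\pi j/q_i$, by a real trigonometric polynomial of degree less than $q_i/2$. Apply this to the indicator $u_{\lambda,i}$ attached to position $(\lambda,i)$. The Fourier coefficients of its interpolant $\tilde u_{\lambda,i}$ have modulus at most 1. Put

$$\Phi_U(\theta)=\Big(\sum_{\lambda,i}\tilde u_{\lambda,i}(D\theta_\lambda/q_i)-1\Big)^2=\sum_{a\in\mathcal A}c_a^Ue^{\mathrm i\langle a,\theta\rangle}.$$

Then $\Phi_U\ge0$ and $\Phi_U(2\pi\mathbf n/D)=F_U(y(\mathbf n))$.

The set $\mathcal A\subset\mathbf Z^P$ can be taken independent of $U$, with $O(Q^2)$ elements. Each element has at most two nonzero entries and satisfies $\|a\|_1<D$. Moreover, $A:=\max_U\sum_a|c^U_a|=O(Q^2)$.

By Proposition 3.2, a test on this $Y$ with $T=O(Q^2\log Q)$ yields, for large $Q$,

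$$S(\Delta,\Delta')\ge mN^2Q^{(s-4)P-3}\qquad\text{whenever }N\ge Q^3.\tag{8}$$

**3. A program on the polygon.** Let $P=\mu-1\ge2$, and let $Q$ be the largest multiple of $s!$ with $Q^{s+3}\le d$.

If $d$ has $f$ distinct prime factors, inclusion–exclusion shows that any $Q$ consecutive integers include at least $Q2^{-f}-2^f$ integers coprime to $d$. This is positive for large $d$, since $2^f=d^{o(1)}$ by the divisor bound. For each $a\in\mathcal A$, choose two coordinates containing its support. Change one of them by at most $Q$ to make it coprime to $d$, and call the result $a^*$. These two entries of $a^*$ form the first row of a matrix in $\mathrm{SL}_2(\mathbf Z/d\mathbf Z)$.

We use a consequence of Selberg's eigenvalue theorem [16, Chapter 4]. The Cayley graphs of the groups $\mathrm{SL}_2(\mathbf Z/d\mathbf Z)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ form an expander family, and so have diameter $O(\log d)$.

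Divide time into rounds of $P$ stages, and regard the vertices $z_1,\dots,z_P$ in a round as registers. Between consecutive rounds, one register $z_\lambda$ is replaced with $z_\lambda z_{\lambda'}$ or $z_\lambda\bar z_{\lambda'}$, where $\lambda'\ne\lambda$. The other registers are copied. These steps realize the generators above. For each $a$, we can therefore bring $\prod_\lambda z_\lambda^{a^*_\lambda}$ into a register, at some stage $t(a)$, and then restore the initial contents, in $O(\log d)$ rounds. Doing so for all $a$ takes $T=O(Q^2\log Q)$ stages.

The program is enforced by penalties:

- $1-\operatorname{Re}(\bar\zeta_t\zeta_{t-P})$ for a copy;
- $1-\operatorname{Re}(\bar\zeta_t\zeta_{t-P}\zeta_{t'})$ for a multiplication, with $\zeta_{t'}$ conjugated if required.

Here $t'$ is the occurrence of register $\lambda'$ strictly between $t-P$ and $t$. The sum $\Psi$ of the penalties is poly-affine with memory $P+1=\mu$. On trajectories of vertices it is nonnegative, and it vanishes exactly when the program is followed.

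**4. The test.** Define

$$g_U=\sum_a\operatorname{Re}\big(c^U_a\zeta_{t(a)}\big)+\frac\gamma2+\frac{(AQ)^2}{2\gamma}\sum_{\lambda=1}^P(2-2\operatorname{Re}\zeta_\lambda)+K\Psi.$$

Consider a trajectory of vertices with $\Psi=0$. Write $\zeta_\lambda=e^{\mathrm i\theta_\lambda}$ for $\lambda\le P$, and put

$$\eta^2=\sum_{\lambda\le P}|\zeta_\lambda-1|^2=\sum_{\lambda\le P}(2-2\operatorname{Re}\zeta_\lambda).$$

We have $|\zeta_{t(a)}-e^{\mathrm i\langle a,\theta\rangle}|\le Q\eta$, so the first sum in $g_U$ is within $AQ\eta$ of $\Phi_U(\theta)\ge0$. Since $AQ\eta\le\gamma/2+(AQ\eta)^2/(2\gamma)$, it follows that $g_U\ge0$. For large $K$, the same holds on the finitely many trajectories of vertices with $\Psi>0$. Hence $g_U\ge0$ on $\Pi_d^T$.

For $y=y(\mathbf n)\in Y$, or $\mathbf n=0$, round each angle $2\pi n_\lambda/D$ to the nearest multiple of $2\pi/d$. Let $\zeta[y]$ be the run of the program from these vertices. Rounding changes $\Phi_U$ by at most $\pi AD/d=O(1/Q)$. Also $\eta=O(Q^{-4})$, so $AQ\eta=O(1/Q)$. Therefore

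$$g_U(\zeta[y])=F_U(y)+\gamma/2+O(1/Q),$$

and for large $d$ we have a test.

Now apply (8). The number $Q$ is of order $d^{1/(s+3)}$, and $((s-4)P-3)/(s+3)\to\mu-1$ as $s\to\infty$. A sufficiently large $s=s(\mu,\delta)$ proves Theorem 3.1. $\square$

### 3.3 Modifications

**Ellipsoidal uncertainty.** Let $\mathcal B$ be the unit Euclidean ball of $\mathbf R^\nu$. Between $\mathcal B$ and $(1+\epsilon)\mathcal B$ there is a polytope with $O(\epsilon^{-(\nu-1)/2})$ vertices. The construction of [1] thus gives

$$S(\mathcal B,(1+\epsilon)\mathcal B)=O\big(mN^2\epsilon^{-(\nu-1)\mu/2}\big).$$

In this exponent, $\mu$ cannot be replaced with anything smaller than $\mu-3$.

**Theorem 3.3.** *Let $\nu\ge2$, $\mu\ge4$ and $\delta>0$. For all $0<\epsilon\le\epsilon_0(\nu,\mu,\delta)$ and $N\ge\epsilon^{-\delta}$,*

$$S(\mathcal B,(1+\epsilon)\mathcal B)\ge mN^2\epsilon^{-(\nu-1)(\mu-3)/2+\delta}.$$

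**Proof.** Use the encoding above with $P=(\nu-1)(\mu-3)$, and with $Q$ the largest multiple of $s!$ such that $Q^{2s+11}\le1/\epsilon$.

A round now has $\mu-1$ stages. The first $\mu-3$ hold data vectors $\xi_j$, which are always copied to the next round. The last two hold complex numbers $u,w$, read from the first two coordinates of the disturbances. Let

$$C(\tau)=\frac{1+\mathrm i\tau}{1-\mathrm i\tau}=e^{2\mathrm i\arctan\tau}.$$

This map is 2-Lipschitz. The $P$ angles are $\theta_{jl}=2\arctan[\xi_j]_l$, $l<\nu$, taken in the first round.

Denote by $w^-$ the previous value of $w$. A round performs one of three instructions:

- *reset:* $u=w=1$;
- *square:* $u=w^-$ and $w=w^-u$;
- *multiply:* $u=C(\pm[\xi_j]_l)$ and $w=w^-u$.

Binary exponentiation produces $w=e^{\mathrm i\langle a,\theta\rangle}$ with one reset, at most $\log_2D$ squarings and at most two multiplications per binary digit. Do this for every $a\in\mathcal A$, and denote by $w_a$ the register holding the result. With a final reset round, the program has $R=O(Q^2\log Q)$ rounds.

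All functions below depend on the last two stages of a round only through $u,w$. Their minima over $\mathcal B^T$ are therefore attained with $\|\xi_j\|=|u|=|w|=1$, and we restrict attention to such trajectories.

For each relation other than $u=C(\pm[\xi_j]_l)$, the squared distance between its two sides then has a poly-affine expression, such as $2-2\langle\xi_j,\xi_j^+\rangle$ or $2-2\operatorname{Re}(\bar ww^-u)$. Here $\xi_j^+$ is the next copy of $\xi_j$. We use these expressions as penalties.

For the remaining relation, put $\tau=\pm[\xi_j]_l$, $\tau'=\pm[\xi^+_j]_l$ and $\tau_0=(\tau+\tau')/2$. Expansion gives

$$\begin{aligned}&2(1+\tau\tau')-2\operatorname{Re}\big(\bar u(1+\mathrm i\tau)(1+\mathrm i\tau')\big)\\&\qquad=(1+\tau_0^2)\,|u-C(\tau_0)|^2-\tfrac12(\tau-\tau')^2(1+\operatorname{Re}u).\end{aligned}$$

As the penalty we take the left-hand side plus $2-2\langle\xi_j,\xi_j^+\rangle$. It is at least $|u-C(\tau_0)|^2$ and vanishes on correct runs. The sum $\Psi$ of all penalties is poly-affine with memory $\mu$.

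Put $\eta=\sqrt\Psi$. The data drift by at most $R\eta$ from their initial values. The error in $w$, relative to the correct run from the same initial data, is at most $\eta$ after a reset. An error $E$ becomes at most $2E+2\eta$ after a squaring, and at most $E+(2R+2)\eta$ after a multiplication. Hence

$$|w_a-e^{\mathrm i\langle a,\theta\rangle}|\le\Lambda\eta,\qquad\Lambda=O(RD).$$

As before, it follows that

$$G_U=\sum_a\operatorname{Re}(c_a^Uw_a)+\frac\gamma2+\frac{(A\Lambda)^2}{2\gamma}\Psi\ge0\quad\text{on }\mathcal B^T.$$

Thus $g_U(\zeta)=G_U(\zeta/(1+\epsilon))$ is nonnegative on $((1+\epsilon)\mathcal B)^T$.

Let $\zeta[y(\mathbf n)]$ be the correct run from unit vectors with $[\xi_j]_l=\tan(\pi n_{jl}/D)=O(Q^{-4})$ for $l<\nu$. On this run $G_U=F_U+\gamma/2$. The polynomial $G_U$ has degree at most 3, and the moduli of its coefficients sum to $O(R(A\Lambda)^2/\gamma)=O(Q^{2s+10}\log^4Q)$. Rescaling therefore changes its value by $O(Q^{-1}\log^4Q)=o(\gamma)$. We have a test, and (8) with large $s$ completes the proof. $\square$

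**Inscribed polytopes.** A weaker exact bound holds without any symmetry. It covers boxes, all 0/1 polytopes, and the convex hull of any finite sample from the boundary of an ellipsoid.

**Theorem 3.4.** *Let the $d\ge3$ vertices of a polytope $\Delta$ lie on the boundary of an ellipsoid. For $\mu\ge4$ and $N\ge\mu^3d^2$,*

$$S(\Delta)\ge c(\mu)\,mN^2\,\frac{d^{\mu-4}}{(\ln d)^{\mu-1}},\qquad c(\mu)>0.$$

**Proof.** After an affine change of coordinates, the vertices $\chi_0,\dots,\chi_{d-1}$ are unit vectors. Take $r=\mu-2$ and $Y=\{1,\dots,d-1\}^r$. On $\{0,\dots,d-1\}^r$, the function $F_U$ is a sum of functions of two letters. Hence

$$F_U(y)=c^U-\sum_{i<j}\sum_{\alpha,\beta}c^U_{ij\alpha\beta}\mathbf 1[y_i=\alpha,\ y_j=\beta],\qquad c^U_{ij\alpha\beta}\ge0.$$

Let $f_\alpha$ be an affine function which vanishes at $\chi_\alpha$ and is at least 1 at the other vertices. Let $f$ be an affine function with $f(\Delta)=[0,1]$.

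Devote a round $(\xi_1,\dots,\xi_r,\xi_*)$ of $\mu-1$ stages to each $(i,j,\alpha,\beta)$, so that $T\le\mu^3d^2/2$. Give this round the term

$$c^U_{ij\alpha\beta}\,f(\xi_*)\big(f_\alpha(\xi_i)+f_\beta(\xi_j)-1\big).$$

For vertices $\xi_i,\xi_j$, its minimum over $\xi_*$ is $-c^U_{ij\alpha\beta}\mathbf 1[\xi_i=\chi_\alpha,\xi_j=\chi_\beta]$, and a minimizer can be chosen independently of $U$.

Let $g_U$ be the sum of $c^U$, these terms, and a large multiple of the copying penalties $1-\langle\xi_i,\xi_i^+\rangle$, $i\le r$. It is nonnegative on trajectories of vertices, and hence on $\Delta^T$. It equals $F_U(y)$ when $\xi_i=\chi_{y_i}$ in every round and each $\xi_*$ is the chosen minimizer. Proposition 3.2 gives the result. $\square$

## 4 An application to hydro-thermal production planning

The set $\mathcal K(\Delta)$ occurs in the planning model of [1, Section 4]. There, the unsatisfied demand $r_t\in\mathbf R^K$ enters only the demand constraint and the constraint $r_t\ge0$.

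Suppose that the disturbance at every stage ranges over $\Delta$, and that some CDDR is feasible with $r_t\equiv0$. Fix the coefficients of its other decisions. The resulting section of the feasible set is exactly $\mathcal K(\Delta)$ with $m=K$. Fixing variables adds no inequalities, so Theorems 3.1 and 3.4 apply to every polyhedral representation of this model. In particular, for $\Delta=\Pi_d$, fixed $\mu\ge3$ and $N$ at least a fixed positive power of $d$, the least size is $KN^2d^{\mu-1+o(1)}$.

Our results are asymptotic. The constant in Theorem 2.1 is very large, and we do not claim a saving at practical values of $d$. The lower bounds concern polyhedral descriptions of the feasible set, which serve all objectives. They do not cover semidefinite descriptions or algorithms tailored to one objective.

Two exponents remain undetermined. For regular polygons and $\mu=2$, we have only the upper bound. For the disc and $\mu\ge4$, Theorems 2.1 and 3.3 place the exponent of $1/\epsilon$ between $(\mu-3)/2$ and $(\mu-1)/2$.
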